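# Learning Causal Representations from an Unlabeled Pool of Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions make it possible to recover latent causal variables from entangled measurements. Existing finite-sample guarantees for this task require the samples to be grouped by the intervention that produced them. In many experiments this grouping is unavailable: perturbed and unperturbed samples arrive in one pool, and the target and dose behind each sample are hidden.

We solve this problem for a latent linear Gaussian structural equation model observed through an unknown linear map. Given control samples and one unlabeled pool of single-node perfect interventions covering all $d$ latent variables, our algorithm recovers the variables and their causal graph in polynomial time, at the parametric rate. The graph is arbitrary, the imposed values follow unknown nonparametric distributions, and the pool need not be clusterable. We assume only moment bounds and a minimum frequency and strength for each intervention. The cost is $d^{O(m)}$, where $m$ is a moment order at which the interventions on root nodes are visible. One can take $m=8$ for do and Gaussian interventions, and a statistical query lower bound shows that the exponent must be linear in $m$.

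## 1 Introduction

Experiments often act on quantities that cannot be measured directly. A drug changes the activity of a pathway, for example, while the assay reports the expression of thousands of genes. Causal representation learning aims to recover such latent variables and the causal graph that relates them [1]. In the basic linear model, one perfect intervention per latent variable is sufficient, and in the worst case necessary [2].

This theory allows the target of each intervention to be unknown, but it requires a separate dataset for each intervention. In a pooled genetic screen, however, a guide can fail or hit an unintended gene, and the size of its effect varies from cell to cell. In a log of system faults, the failing component is usually not recorded. Clustering cannot restore the missing labels, because an intervention of moderate strength yields a distribution that overlaps heavily with the others. Even when every intervention is Gaussian, the pool is a mixture of $d+1$ Gaussians, for which general algorithms take time at least exponential in $d$.

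We show that the labels are not needed. We work with linear Gaussian mechanisms because control data are least informative there. With non-Gaussian noise, independent component analysis finds the noise variables from control data alone [3]. With Gaussian noise, every rotation of them fits equally well.

**Our contributions.** First, we give a polynomial-time algorithm that recovers the exogenous noise variables from control samples and an unlabeled pool of soft interventions. Its guarantee is worst-case, with no genericity or sparsity assumption and no dependence on the depth of the graph. Second, for perfect interventions we recover the causal variables, the edge weights and the graph. The pool may contain any number of perfect interventions on each node, including a continuum of doses. To our knowledge, even identifiability was not known in this generality. Finally, we show that the exponent of the dimension is optimal up to a constant factor among statistical query algorithms.

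## 2 Prior Work

**Causal Representation Learning from Interventions.** Squires et al. [2] proved identifiability in the linear model, and later work allows nonlinear mixing or nonlinear mechanisms [4, 5, 6]. Acartürk et al. [7] give finite-sample guarantees for single-node interventions. Lee et al. [8] obtain parametric rates from logarithmically many multi-node interventions. All of these results use environment labels. Brehmer et al. [9] need no labels, but they observe each unit both before and after an intervention. Kivva et al. [10] prove identifiability without labels when the latent distribution is a finite Gaussian mixture, without a guarantee of efficient estimation.

**Mixtures of Interventions.** Earlier work on hidden targets treats observed causal variables. Kumar and Sinha [11] disentangle mixtures of interventions given information about the graph. Choo et al. [12] design experiments under off-target effects, assuming that the realized targets are revealed. Kumar, Shiragur and Uhler [13] learn a mixture of a fixed number of Gaussian interventions on an unknown linear model. They separate the component covariances by passing to noise coordinates, where interventions on different nodes alter different entries. We use this change of coordinates, and Lemma 5.2 extends their separation argument to higher moments.

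**Moment Methods.** Worst-case algorithms for general Gaussian mixtures depend at least exponentially on the number of components [14, 15], as does the recent algorithm for separated centered mixtures [16]. Efficient methods for many non-spherical components assume smoothed, random or generic parameters [17, 18, 19]. Our proof also uses three known devices: differential operators applied to Hermite generating functions [20], guessing a kernel vector to solve a MinRank problem [21], and the second-order effect of deflation errors in orthogonal tensor decomposition [22].

## 3 Notation and Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$, $e_j$ for the standard basis vectors, $|\cdot|$ for the Euclidean norm, and $\partial_y$ for the derivative along $y$. The monic Hermite polynomials are defined by $e^{xz-x^2/2}=\sum_n \mathrm{He}_n(z)x^n/n!$. The letter $C$ denotes absolute constants, and $C_m$ denotes constants depending only on $m$.

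**Latent Linear SEM.** The latent variables obey the structural equation model (SEM)
$$Z_j=\sum_{i<j}A_{ji}Z_i+\sigma_j\eta_j,\qquad \eta\sim\mathcal N(0,I_d),\quad \sigma_j>0 .$$
We observe $X=b+GZ\in\mathbb R^p$, where $G$ has full column rank. All parameters are unknown, including the order of the nodes. We call this the control distribution $\mathbb P_0$. Since scales can be absorbed into $G$, we take each $Z_j$ to have unit variance under $\mathbb P_0$.

**Interventions.** A *soft* intervention on node $j$ replaces its equation by
$$Z_j=\sum_{i<j}A'_{ji}Z_i+\xi_j ,$$
where $\xi_j$ is independent of $\eta$ and has an arbitrary law. The resulting distribution is $\mathbb P_j$. The intervention is *perfect* if all $A'_{ji}=0$, and it is a *do* intervention if in addition $\xi_j$ is constant.

**Noise Coordinates.** Let $W_j=(Z_j-\sum_iA_{ji}Z_i)/\sigma_j$. This defines one invertible linear function of $Z$, which we use under every distribution. Under $\mathbb P_0$ we have $W=\eta$. Under $\mathbb P_j$,
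$$W_i=\eta_i\quad(i\ne j),\qquad W_j=\xi_j/\sigma_j+\langle v_j,\eta\rangle, \tag{1}$$
where $v_j\in\operatorname{span}(e_i:i<j)$ is defined by $\langle v_j,W\rangle=\sum_i(A'_{ji}-A_{ji})Z_i/\sigma_j$. We write $v_{ji}$ for the $i$th entry of $v_j$.

**Polynomials.** We use the inner product in which the monomials $t^\alpha$ are orthogonal and $\|t^\alpha\|^2=\alpha!$. On forms of degree $n$, this norm is $\sqrt{n!}$ times the Frobenius norm of the associated symmetric tensor. It is therefore invariant under rotations and does not increase under composition with a linear contraction.

For degrees $O(m)$, multiplication, differentiation along a unit vector, and evaluation on the unit ball are bounded by $C_m$. If $M$ is a contraction and $\|E\|\le2$, then $\|P\circ(M+E)-P\circ M\|\le C_m\|E\|\|P\|$. After the term linear in $E$ is subtracted, the remainder is at most $C_m\|E\|^2\|P\|$.

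## 4 Problem Formulation and Main Results

In §4.1 we define the pool and recover the noise variables under soft interventions. In §4.2 we deduce that perfect interventions determine the whole latent causal model.

### 4.1 Disentangling an Unlabeled Pool

**Definition 4.1 (Unlabeled Pool).** The pool is the law of $X$ under
$$\mathbb P_{\rm mix}=\pi_0\mathbb P_0+\sum_{j=1}^d\pi_j\mathbb P_j ,$$
where the weights are unknown, $\pi_0\ge0$, and $\pi_j\ge\pi_{\min}>0$ for $j\in[d]$. A sample reveals neither its component nor the value of $\xi_j$.

Several perfect interventions on one node amount to a single intervention whose $\xi_j$ has a mixture law, so the definition covers any number of them.

We ask (1) whether $\mathbb P_0$ and $\mathbb P_{\rm mix}$ determine the latent variables, and (2) whether these can be found efficiently. An intervention that changes nothing is useless, so we require a minimum strength.

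**Assumption 4.1 (Visible Interventions).** There are an integer $m\ge8$ and numbers $B\ge1$ and $\Delta\in(0,1]$ such that every node $j$ satisfies $\mathbb E_j|W_j|^{2m+8}\le B$ and one of the following:

1. $|v_j|\ge\Delta$;
2. $v_j=0$, and $|\mathbb E_j\mathrm{He}_n(W_j)|\ge\Delta$ for some $7\le n\le m$.

Put $\Lambda=dB/(\Delta\pi_{\min})$. Running times count real arithmetic operations, with the usual polynomial cost for a singular value decomposition.

**Theorem 4.1 (Recovery without Labels).** *Suppose Assumption 4.1 holds. There is a randomized algorithm that takes $m,B,\Delta,\pi_{\min}$, an accuracy $\epsilon\in(0,1)$, and*
$$N=C_m\Lambda^{Cm}\epsilon^{-2}$$
*samples from each of $\mathbb P_0$ and $\mathbb P_{\rm mix}$. It runs in time $\operatorname{poly}(p)\,C_m\Lambda^{Cm}\epsilon^{-3}$ and outputs affine functions $\hat W_j$ of $X$ and vectors $\hat v_j$. With probability at least $0.9$, after a signed permutation of the coordinates,*
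$$\mathbb E_0(\hat W_j-W_j)^2\le\epsilon^2\quad\text{and}\quad|\hat v_j-v_j|\le\epsilon\qquad\text{for all }j\in[d].$$

**Remark.** For a perfect intervention, $|v_j|^2$ is the ratio of explained to unexplained variance in the control equation for $Z_j$. It vanishes exactly at root nodes. At all other nodes, we need nothing from the law of $\xi_j$ beyond the moment bound.

**Remark.** Suppose $v_j=0$ and $W_j\sim\mathcal N(\gamma,1+\kappa)$ under $\mathbb P_j$, where $\kappa=-1$ gives a constant. The numbers $\mu_n=\mathbb E_j\mathrm{He}_n(W_j)$ satisfy $\mu_0=1$ and $\mu_{n+1}=\gamma\mu_n+n\kappa\mu_{n-1}$. Hence $\mu_7=\mu_8=0$ forces $\gamma=\kappa=0$. By homogeneity and compactness, $\max(|\mu_7|,|\mu_8|)\ge\min(1,\gamma^2+|\kappa|)^4/C$. So $m=8$ covers every do or Gaussian intervention that changes the distribution.

For general laws, the exponent has to grow with $m$. A statistical query returns the mean of a $[-1,1]$-valued function under $\mathbb P_0$ or $\mathbb P_{\rm mix}$, up to a given tolerance.

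**Proposition 4.1 (Lower Bound).** *For each $m\ge8$ there are $B,\Delta$ depending only on $m$ such that the following holds for large $d$ and $\pi_{\min}=1/d$. Any algorithm that achieves the guarantee of Theorem 4.1 with $\epsilon=1/2$ from queries of tolerance $d^{-m/8}$ makes at least $d^{m/4}/C_m$ queries.*

The proof, in §A.6, uses the hidden-direction construction of Diakonikolas et al. [23].

### 4.2 Causal Variables and Graph under Perfect Interventions

**Corollary 4.1.1 (Causal Disentanglement).** *Suppose in addition that the interventions are perfect. Within the bounds of Theorem 4.1, one can compute affine functions $\hat Z_j$ of $X$ with $\mathbb E_0(\hat Z_j-Z_j)^2\le\epsilon^2$, up to a signed permutation. If $\operatorname{Cov}_0(Z)\succeq\lambda I$, then replacing $\epsilon$ by $\lambda\epsilon$ in those bounds also gives $\|\hat A-A\|\le\epsilon$. In particular, the graph is recovered exactly if all edge weights exceed $2\epsilon$ in absolute value.*

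*Proof.* With $A'=0$, the definitions give $Z_j/\sigma_j=W_j-\langle v_j,W\rangle$. Unit variance gives $\sigma_j=(1+|v_j|^2)^{-1/2}$. Thus $Z=TW$, where row $j$ of $T$ is $\sigma_j(e_j-v_j)$, and $A=I-\operatorname{diag}(\sigma)T^{-1}$.

Apply Theorem 4.1 with accuracy $\epsilon'$ and substitute the estimates. Both $\sigma_j$ and row $j$ of $T$ are $C$-Lipschitz in $v_j$, so $\hat T$ and each $\hat Z_j$ have error at most $C\sqrt d\,\epsilon'$. Since $TT^\top\succeq\lambda I$, the error in $\hat A$ is at most $C\sqrt d\,\epsilon'/\lambda$ once $C\sqrt d\,\epsilon'\le\lambda/2$. Take $\epsilon'=\epsilon/(C\sqrt d)$ for the variables and $\epsilon'=\lambda\epsilon/(C\sqrt d)$ for the weights. ∎

## 5 Proof Sketch of Theorem 4.1

Complete proofs are in Appendix A. Throughout, $K\ge1$ denotes a quantity of the form $C_m\Lambda^{C}$, which may change from line to line.

Whitening the control data reveals $W$ up to a rotation. The task is to find the basis $e_1,\dots,e_d$ from the Hermite moments of the pool. We collect these in the formal series
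$$F(t)=\mathbb E_{\rm mix}\exp\big(\langle t,W\rangle-|t|^2/2\big),$$
and we use only its terms of degree at most $m+4$.

**Lemma 5.1 (Moments of the Pool).** *Let $c_{j,n}=\pi_j\mathbb E_j\mathrm{He}_n(W_j)/n!$. Then*
$$F=\pi_0+\sum_{j=1}^df_j,\qquad f_j(t)=\Big(\sum_{n\ge0}c_{j,n}t_j^n\Big)\exp\big(t_j\langle v_j,t\rangle\big).$$

Let $h_j$ be the part of $f_j$ in degrees $7$ through $m+4$. Put $H=\sum_jh_j$, with homogeneous parts $H_n$. Lemma 5.1 gives the following structure.

> $(\ast)$ Each monomial of $h_j$ involves only $t_1,\dots,t_j$, and at least half of its degree is in $t_j$. In particular, $t_j^4$ divides $h_j$.

The algorithm removes one node at a time, so we also consider restrictions. For $S\subseteq[d]$, let $\Pi_S$ be the projection onto $V_S=\operatorname{span}(e_j:j\in S)$. Restricting to $V_S$ deletes $h_j$ for $j\notin S$ and replaces $v_j$ by $\Pi_Sv_j$ for $j\in S$. Call $S$ *admissible* if $|\Pi_Sv_j|\ge\Delta/2$ for every $j\in S$ with $v_j\ne0$.

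In Lemmas 5.2–5.4, we fix an admissible $S$, work inside $V=V_S$, and write $H,h_j,v_j$ for the restricted objects. The quantities $K$ do not depend on $S$. Let $L_j=\operatorname{span}(e_j,v_j)$, and let $|w|_j$ be the length of the projection of $w$ onto $L_j$.

**Lemma 5.2 (Separation).** *Let $Q=\partial_{y_1}\cdots\partial_{y_r}$ with $r\in\{1,2\}$. The polynomials $Qh_j$, $j\in S$, are pairwise orthogonal, and*
$$K^{-1}\prod_i|y_i|_j\le\|Qh_j\|\le K\prod_i|y_i|_j .$$

Thus interventions on different nodes cannot cancel. Now let $z=\max S$ be the last node. Then $\partial_{e_z}H$ depends only on the projection of $t$ onto $L_z$, so $\partial_y\partial_{e_z}H=0$ for every $y\perp L_z$. Every three-dimensional subspace contains such a $y$. We can therefore guess $y$ and find $e_z$ by linear algebra.

**Lemma 5.3 (Candidates).** *Let $\delta\le1/K$, and let $\hat H$ be given with $\|\hat H-H\|\le2\delta$. In time $K^m\delta^{-3}$ one can list $O(\delta^{-3})$ unit vectors such that, with probability at least $1-0.01/d$, one of them is within $K\delta$ of $e_z$.*

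We choose among the candidates with the following score.

**Definition 5.1 (Sink Score).** For a unit vector $w\in V$, let $R(H,w)=\max(r_1,r_2,r_3)$, where:

1. $r_1$ is the third largest singular value of the map $y\mapsto\partial_y\partial_wH$, or $0$ if $\dim V\le2$.
2. Expand $H$ in orthonormal coordinates whose first coordinate is $\langle w,t\rangle$. In each degree $n$, keep the terms in which that coordinate has exponent in $[1,n/2)$. Then $r_2$ is the norm of the kept terms.
3. With $\Pi$ the projection onto $w^\perp$,
$$r_3=\min\Big\{\max_{y\perp w,\ |y|\le1}\|\partial_y\partial_wH\|,\ \ \max_{7\le n\le m}\Big(\tfrac\Delta2|H_n(w)|-|\Pi\nabla H_{n+2}(w)|\Big)_+\Big\}.$$

**Lemma 5.4 (The Score Identifies Sinks).** *We have $R(H,e_z)=0$. Conversely, if $\rho=R(H,w)\le K^{-m}$, there is $j\in S$ such that, for a suitable sign,*
$$|w\mp e_j|\le K\rho\qquad\text{and}\qquad|e_j|_l\le K\rho\quad\text{for all }l\in S\setminus\{j\}.$$

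The last bound implies $|v_{lj}|\le K\rho$, so $j$ is nearly a sink among the remaining nodes.

**Algorithm 1 (Pool-Peel).** The input consists of both samples and a precision $\delta$.

1. Center and whiten both samples using the control sample, within its affine span. Compute the empirical versions $\hat F$ and $\hat H$ from the pool. Set $\hat V=\mathbb R^d$.
2. Repeat $d$ times: restrict $\hat H$ to $\hat V$, list the candidates of Lemma 5.3, record a candidate $w$ of smallest score, and replace $\hat V$ by $\hat V\cap w^\perp$.
3. Let the $\hat W_j$ be the coordinates along the recorded vectors. Let $E_j$ index the vectors recorded after vector $j$. Using averages over the pool, compute
$$\hat g_j=\sum_{i\in E_j}\hat{\mathbb E}[\hat W_i\hat W_j]\,e_i,\qquad \hat q_j=\sum_{i\in E_j}\hat{\mathbb E}[(\hat W_i^2-1)(\hat W_j^2-1)].$$
4. Return $\hat v_j=0$ if $|\hat g_j|<\pi_{\min}\Delta/2$, and $\hat v_j=\hat q_j\hat g_j/(2|\hat g_j|^2)$ otherwise.

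Each round turns an error $\delta$ in the moments into an error $K\delta$ in the recorded vector. Compounding this over $d$ rounds would cost a factor $K^d$. However, an error in a sink direction changes the remaining problem only at second order, so the errors do not compound.

**Lemma 5.5 (Stable Peeling).** *Suppose $\|\hat H-H\|\le\delta\le K^{-m}$ on $\mathbb R^d$. With probability at least $0.99$, the recorded vectors are $\pm Oe_j$, $j\in[d]$, for an orthogonal matrix $O$ with $\|O-I\|\le K\delta$. Moreover, $|v_{lj}|\le K\delta$ whenever $j$ is recorded before $l$.*

Theorem 4.1 follows by bounding the sampling error and analyzing Steps 3 and 4, which we do in §A.5.

## 6 Conclusion

In the linear Gaussian model, control samples and one unlabeled pool of perfect interventions determine the latent causal variables and their graph. Both can be computed in polynomial time, for arbitrary graphs and without a parametric model of the doses. The proof rests on the fact that, in noise coordinates, interventions on different nodes occupy disjoint sets of Hermite moments.

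## 7 Limitations and Future Work

Our algorithm needs a control sample, and each pooled sample may be perturbed at no more than one node. The mixing is linear and the control noise is Gaussian. We do not know whether the lower limit of $7$ in Assumption 4.1 can be reduced, or whether the gap between $v_j=0$ and $|v_j|\ge\Delta$ can be removed. Finally, the algorithm uses moments of order at least twelve and a grid search. We have not optimized the exponents or run experiments, and a practical estimator remains to be designed.

## A Missing Proofs

### A.1 Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* The control component contributes $\pi_0$. Under $\mathbb P_j$, Eq. (1) gives
$$\langle t,W\rangle=t_j\xi_j/\sigma_j+\langle t-t_je_j+t_jv_j,\ \eta\rangle .$$
Integrating over $\eta$ yields the formal identity
$$\mathbb E_j\,e^{\langle t,W\rangle-|t|^2/2}=\Big(e^{(|v_j|^2-1)t_j^2/2}\ \mathbb E\,e^{t_j\xi_j/\sigma_j}\Big)e^{t_j\langle v_j,t\rangle}.$$
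The first factor depends only on $t_j$. Setting $t=t_je_j$ identifies it as $\sum_n\mathbb E_j\mathrm{He}_n(W_j)t_j^n/n!$. ∎

The moment bound gives $|c_{j,n}|\le C_mB$ for $n\le m+4$. Since $|v_j|^2\le\mathbb E_jW_j^2$, it also gives $|v_j|^{2m+8}\le B$. Hence the truncations of $F$ and $f_j$, and all their restrictions, have norm at most $K$.

*Proof of Lemma 5.2.* By $(\ast)$, every monomial of $Qh_j$ contains $t_j$ and no later variable. Different $j$ therefore give disjoint sets of monomials, which proves orthogonality. The upper bound holds because $h_j$ depends only on the projection of $t$ onto $L_j$.

For the lower bound, first let $v_j=0$. Admissibility and Assumption 4.1 give $|c_{j,n}|\ge1/K$ for some $7\le n\le m$. Differentiating the term $c_{j,n}t_j^n$ proves the bound.

Now let $|v_j|\ge\Delta/2$. Use the orthonormal coordinates $x=t_j$ and $s=\langle v_j,t\rangle/|v_j|$ on $L_j$. The degree-8 part of $h_j$ is $\sum_{i=0}^4a_ix^{8-i}s^i$, where
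$$|a_i|\le K,\qquad a_4=\pi_j|v_j|^4/24\ge1/K .$$
On $h_j$, the operator $Q$ acts as $\sum_{i=0}^rq_i\partial_x^{r-i}\partial_s^i$. This is a product of $r$ binary linear forms of norms $|y_1|_j,\dots,|y_r|_j$, so $\max_i|q_i|\ge C^{-1}\prod_i|y_i|_j$.

The coefficient of $x^{4-r+i}s^{4-i}$ in $Qh_j$ is a positive integer multiple of $a_4q_i$, plus a combination of $q_0,\dots,q_{i-1}$ with coefficients bounded by $K$. Solving this triangular system of at most three equations gives $\max_i|q_i|\le K\|Qh_j\|$. ∎

### A.2 Proof of Lemma 5.3

If $\dim V\le3$, list a $\delta$-net of the unit sphere. Otherwise, draw a uniformly random three-dimensional subspace $Y\subseteq V$. For each $y$ in a $\delta$-net of its unit sphere, form the map $\hat M_y:w\mapsto\partial_y\partial_w\hat H$. List a $\delta$-net of the unit circle in the span of its two bottom right singular vectors. The size and time bounds are immediate.

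The space $Y\cap L_z^\perp$ is nonzero. Let $y^*$ be uniform on its unit sphere. By rotational invariance, $y^*$ is uniform on the unit sphere of $L_z^\perp$.

Call $l$ *good* if the projection of $e_l$ onto $L_z^\perp$ has length at least $1/2$. Since $\sum_l|e_l|_z^2\le2$, at most two indices are not good. For good $l$, we have $\Pr(|y^*_l|\le\theta)\le C\theta\sqrt d$. Thus, with probability at least $1-0.01/d$, every good $l$ has $|y^*_l|\ge1/(Cd^3)$.

Let $Mw=\partial_{y^*}\partial_wH$. Then $Me_z=0$, because $\partial_{e_z}h_l=0$ for $l<z$ and $\partial_{y^*}h_z=0$. Lemma 5.2 gives
$$\|Mw\|^2\ge K^{-2}\sum_l(y_l^*)^2w_l^2 .$$
So $\|Mw\|\ge|w|/K$ on a subspace of codimension at most two. The third smallest singular value of $M$ is therefore at least $1/K$.

Some net point $y$ has $\|\hat M_y-M\|\le K\delta$. For this $y$, we have $\|\hat M_ye_z\|\le K\delta$, and the third smallest singular value of $\hat M_y$ is still at least $1/K$. Hence $e_z$ lies within $K\delta$ of the span of the two bottom singular vectors, and so within $K\delta$ of a listed vector. ∎

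### A.3 Proof of Lemma 5.4

The score is even in $w$ and $C_m$-Lipschitz in $H$. It also satisfies $R(H\circ O,w)=R(H,Ow)$ for orthogonal $O$. Rotating one unit vector to another therefore gives
$$|R(H,w)-R(H',w')|\le K\big(\|H-H'\|+|w-w'|\big). \tag{2}$$
By $(\ast)$, each $h_l$ with $l\ne j$ vanishes to order at least four at $e_j$. Hence, for $7\le n\le m$,
$$H_n(e_j)=c_{j,n},\qquad (I-e_je_j^\top)\nabla H_{n+2}(e_j)=c_{j,n}v_j . \tag{3}$$

Take $w=e_z$. Only $h_z$ involves $t_z$, so $r_1=0$, and $r_2=0$ by $(\ast)$. If $v_z=0$, the first entry of the minimum in $r_3$ vanishes. Otherwise the second vanishes, by Eq. (3). Thus $R(H,e_z)=0$.

For the converse, we may assume $|S|\ge2$. Let $j$ maximize $|w|_j$, and put $\tau=\max_{l\ne j}|w|_l$. Since $|w_l|\le|w|_l$, we have $|w\mp e_j|\le\sqrt{2d}\,\tau$, and hence $|e_j|_l\le K\tau$ for $l\ne j$. It remains to show that $\tau\le K\rho$.

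**Step 1: either $\tau\le K\rho$ or $\tau\ge1/K$.** Let $\Pi$ project onto $w^\perp$. The polynomial $(\partial_wH)\circ\Pi$ is the coefficient of the first power of $\langle w,t\rangle$ in $H$. Its norm is at most $r_2\le\rho$.

The polynomial $\partial_wh_j$ is divisible by $t_j^2$, and the linear form $t_j\circ\Pi$ has norm at most $K\tau$. Hence $\|(\partial_wh_j)\circ\Pi\|\le K\tau^2$. For $g=\sum_{l\ne j}\partial_wh_l$, it follows that $\|g\circ\Pi\|\le\rho+K\tau^2$.

Lemma 5.2 gives $\|g\|\ge\tau/K$ and $\|\partial_wg\|\le K\tau^2$. Expanding in powers of $\langle w,t\rangle$ shows that $\|g-g\circ\Pi\|\le\|\partial_wg\|$. Together these bounds give
$$\tau\le K(\rho+\tau^2),$$
which proves the dichotomy. We now assume $\tau\ge1/K$ and derive a contradiction.

**Step 2: reduction to two nodes.** There are indices $a<b$ with $|w|_a,|w|_b\ge1/K$. Since $r_1\le\rho$, there is a plane $P$ such that $\|\partial_y\partial_wH\|\le\rho$ for all unit $y\perp P$. By Lemma 5.2,
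$$|y|_l\,|w|_l\le K\rho\qquad\text{for all }l\text{ and all unit }y\perp P. \tag{4}$$
Every unit vector of $L_a$ or $L_b$ is therefore within $K\rho$ of $P$. Since $e_a,e_b$ are orthonormal, the projections onto $P$ and $\operatorname{span}(e_a,e_b)$ differ by at most $K\rho$. This has three consequences.

- We have $v_a=0$, because $v_a$ is orthogonal to both $e_a$ and $e_b$. Fix $n\in[7,m]$ with $|c_{a,n}|\ge1/K$.
- Either $v_b=0$, or $v_b/|v_b|$ is within $K\rho$ of $\pm e_a$. In the second case, $|v_{ba}|\ge\Delta/4$ and $|e_a|_b\ge1/2$.
- For $l\notin\{a,b\}$, some unit $y\perp P$ has $|y|_l\ge1/2$. Eq. (4) then gives $|w_l|\le K\rho$.

By the last point and Eq. (2), we may move $w$ by at most $K\rho$ and assume
$$w=\alpha e_a+\beta e_b,\qquad\alpha^2+\beta^2=1,\qquad|\alpha|\ge1/K,\qquad R(H,w)\le K\rho .$$

**Step 3: $|\beta|\ge1/K$.** If $v_b=0$, then $|\beta|=|w|_b\ge1/K$. Otherwise, consider $r_3$ at the vector $e_a$. The first entry of the minimum is at least $\|\partial_{e_b}\partial_{e_a}h_b\|\ge1/K$, by Lemma 5.2. The second is at least $\frac\Delta2|c_{a,n}|\ge1/K$, by Eq. (3) and $v_a=0$. Thus $R(H,e_a)\ge1/K$. Eq. (2) now gives $1/K\le K\rho+K|\beta|$, which proves the claim.

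**Step 4: the contradiction.** Restrict to $\operatorname{span}(e_a,e_b)$, with coordinates $s=t_a$ and $x=t_b$, and put $v=v_{ba}$. The only series that survive are
$$\varphi(s)=\sum_ic_{a,i}s^i\qquad\text{and}\qquad f(s,x)=\Big(\sum_ic_{b,i}x^i\Big)e^{vxs}.$$
Let $\Gamma=\partial_w(\varphi+f)$, with homogeneous parts $\Gamma_i$.

Since $r_2\le K\rho$, each $\Gamma_{k-1}$ with $7\le k\le m+4$ is within $K\rho$ of a form divisible by $(\alpha s+\beta x)^{\lceil k/2\rceil-1}$. This linear form vanishes at the point $u$ with coordinates $(s,x)=(\beta,-\alpha)$. Because $n\ge7$, we obtain:

> $(\ast\ast)$ At $u$, the derivatives of $\Gamma_{n-1}$, $\Gamma_{n+1}$ and $\Gamma_{n+3}$ of orders at most $2$, $3$ and $4$, respectively, are bounded by $K\rho$.

If $v_b=0$, then $\partial_s\Gamma=\alpha\varphi''$. Taking the part of degree $n-2$ and evaluating at $u$ gives $|\alpha c_{a,n}\beta^{n-2}|\le K\rho$.

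Otherwise $|v|\ge\Delta/4$. Let $D=\partial_s-vx$. Then
$$Df=0,\qquad D\partial_x=\partial_xD+v,\qquad D\partial_w=\partial_wD+\beta v .$$
Since $\partial_x\Gamma=\partial_x\partial_wf$, these relations give
$$D\partial_x\Gamma=v(\partial_wf+\beta\partial_xf),\qquad D^2\partial_x\Gamma=2\beta v^2f .$$
Eliminating $f$,
$$\alpha\varphi'=\Gamma-\frac1vD\partial_x\Gamma+\frac1{2v^2}\partial_xD^2\partial_x\Gamma .$$
The part of this identity in degree $n-1$ reads
$$\begin{aligned}\alpha nc_{a,n}s^{n-1}={}&\Gamma_{n-1}+x\partial_x\Gamma_{n-1}+\tfrac12\partial_x(x^2\partial_x\Gamma_{n-1})\\&-\tfrac1v\partial_s\partial_x\Gamma_{n+1}-\tfrac1v\partial_x(x\partial_s\partial_x\Gamma_{n+1})+\tfrac1{2v^2}\partial_s^2\partial_x^2\Gamma_{n+3}.\end{aligned}$$
By $(\ast\ast)$, every term on the right is bounded by $K\rho$ at $u$.

In both cases, $|\alpha c_{a,n}\beta^{n-1}|\le K\rho$. But $|\alpha|$, $|\beta|$ and $|c_{a,n}|$ are all at least $1/K$, and $n\le m$. This contradicts the hypothesis $\rho\le K^{-m}$, once the $K$ in that hypothesis is large enough. ∎

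### A.4 Proof of Lemma 5.5

We maintain the following invariant after $r$ rounds. There are an admissible set $S$ of size $d-r$ and an orthogonal matrix $O$ such that $\hat V=OV_S$, the recorded vectors are $\pm Oe_j$ for $j\notin S$, and
$$\|O-I\|\le rK\delta,\qquad\|(\hat H\circ O-H)\circ\Pi_S\|\le\delta+rK\delta^2 . \tag{5}$$
Also, $|v_{lj}|\le K\delta$ whenever $l$ was still present when $j$ was removed. Here $K$ is the same for all $r$, and $\delta$ is small enough that the second bound in Eq. (5) never exceeds $2\delta$. Initially $S=[d]$ and $O=I$.

Consider the next round, and identify $\hat V$ with $V_S$ through $O$. Write $H^S=H\circ\Pi_S$. The algorithm sees a polynomial within $2\delta$ of $H^S$. Conditionally on the earlier rounds, Lemma 5.3 succeeds with probability at least $1-0.01/d$. By Eq. (2) and $R(H^S,e_z)=0$, the selected vector $w$ then satisfies $R(H^S,w)\le K\delta$.

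Lemma 5.4 gives an index $j$ with $|e_j|_l\le K\delta$, and hence $|v_{lj}|\le K\delta$, for all $l\in S'=S\setminus\{j\}$. If $S'$ is empty, then $w=\pm e_j$ and we are done. Otherwise, after a change of sign,
$$w=\cos\theta\,e_j+\sin\theta\,u,\qquad u\in V_{S'},\quad|u|=1,\quad|\theta|\le K\delta .$$
Let $O'$ be the rotation in $\operatorname{span}(e_j,u)$ that takes $e_j$ to $w$. For $t\in V_{S'}$,
$$O't=t+\langle u,t\rangle\big((\cos\theta-1)u-\sin\theta\,e_j\big).$$
As polynomials on $V_{S'}$, therefore,
$$H^S(O't)=H^{S'}(t)-\sin\theta\,\langle u,t\rangle\,\partial_{e_j}H^S(t)+\text{(a remainder of norm at most }K\theta^2).$$

In $\partial_{e_j}H^S$, the contribution of $h_j$ vanishes on $V_{S'}$ by $(\ast)$. By Lemma 5.2, each other $h_l$ contributes a polynomial of norm at most $K|e_j|_l\le K\delta$. So the middle term also has norm at most $K\delta^2$.

The error carried over from earlier rounds is only rotated and restricted, so its norm does not increase. This proves Eq. (5) for $S'$ and $OO'$. The estimates in this round used only the bound $2\delta$, so $K$ does not depend on $r$. The rotation $O'$ fixes $e_i$ for $i\notin S$, so the earlier recorded vectors keep the required form.

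Finally, each remaining $v_l$ has lost at most $d$ entries, each of size at most $K\delta$. Since $dK\delta\le\Delta/2$, the set $S'$ is admissible. A union bound over the $d$ rounds completes the proof. ∎

### A.5 Proof of Theorem 4.1

Set $\delta=\epsilon K^{-m}$ with $K$ sufficiently large.

**Sampling error.** Almost surely, the affine span of the control sample is $b+G\mathbb R^d$, which also contains the pool. Let $\bar W$ and $\hat\Sigma$ be the empirical mean and covariance of $W$ in the control sample. Whitening produces $\hat\Sigma^{-1/2}(W-\bar W)$ up to an orthogonal map. Lemmas 5.3–5.5 do not depend on the orthonormal coordinates in which the input is presented, so we take this map to be the identity.

By Chebyshev's inequality, with probability at least $0.99$, both $|\bar W|$ and $\|\hat\Sigma^{-1/2}-I\|$ are at most $K/\sqrt N$.

By Hölder's inequality, every monomial in $W$ of degree at most $m+4$ has second moment at most $C_mB$ under the pool. There are at most $(d+1)^{m+4}$ such monomials. With probability at least $0.99$, all their empirical means are therefore accurate to $K^m/\sqrt N$.

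Expanding the coefficients of $\hat F$ in these means gives $\|\hat F-F\|\le K^m/\sqrt N$. This is at most $\delta$ for the stated $N$.

**Noise variables.** Apply Lemma 5.5, and fix the signs and labels so that the recorded vectors are $Oe_j$. Then $\mathbb E_0(\hat W_j-W_j)^2\le(K\delta)^2$ and $\|\hat F\circ O-F\|\le K\delta$.

**The vectors $v_j$.** For $i\ne j$, Eq. (1) gives
$$\mathbb E_{\rm mix}[W_iW_j]=\pi_jv_{ji}+\pi_iv_{ij},\qquad\mathbb E_{\rm mix}[(W_i^2-1)(W_j^2-1)]=2\pi_jv_{ji}^2+2\pi_iv_{ij}^2 .$$
These are constant multiples of coefficients of $F$, so the averages in Step 3 estimate them within $K\delta$.

By Lemma 5.5, $|v_{ij}|\le K\delta$ for $i\in E_j$, and $|v_{ji}|\le K\delta$ for $i\notin E_j$. Hence
$$|\hat g_j-\pi_jv_j|\le K\delta,\qquad\big|\hat q_j-2\pi_j|v_j|^2\big|\le K\delta .$$
Since $|\pi_jv_j|$ is either $0$ or at least $\pi_{\min}\Delta$, Step 4 correctly decides whether $v_j=0$. When $v_j\neq0$, the map $(g,q)\mapsto qg/(2|g|^2)$ sends $(\pi_jv_j,\,2\pi_j|v_j|^2)$ to $v_j$ and is $K$-Lipschitz near that point. Thus $|\hat v_j-v_j|\le K\delta\le\epsilon$.

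The total failure probability is at most $0.03$. The running time is dominated by computing the moments and scoring $O(d\delta^{-3})$ candidates, each in time $K^m$. ∎

### A.6 Proof of Proposition 4.1

Let $\phi$ be the standard Gaussian density. On $[-1,1]$, let $\chi$ be the Legendre polynomial of degree $m$ divided by $\phi$, scaled so that $|\chi|\le1$. Set $\chi=0$ elsewhere. The Hermite coefficients of $\chi$ vanish below order $m$, and the coefficient of order $m$ is nonzero.

Take the empty graph, $b=0$, $\pi_j=1/d$, and $\xi_j$ with density $(1+\chi)\phi$. Assumption 4.1 holds with $B,\Delta$ depending only on $m$. Let $G$ be a uniformly random orthogonal matrix with columns $o_1,\dots,o_d$. The control distribution is $\mathcal N(0,I)$. Relative to it, the pool has density $1+\frac1d\sum_j\chi_{o_j}$, where $\chi_o(x)=\chi(\langle o,x\rangle)$.

In Gaussian $L^2$, the Hermite expansion gives $|\langle\chi_o,\chi_{o'}\rangle|\le|\langle o,o'\rangle|^m$. Fix a query $q$ and put $a(o)=\langle q,\chi_o\rangle$. For independent uniform unit vectors $o,o'$, two applications of Cauchy–Schwarz give
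$$\mathbb E\,a(o)^2=\big\langle q,\mathbb E[a(o)\chi_o]\big\rangle\le\Big(\mathbb E\,a(o)a(o')\langle\chi_o,\chi_{o'}\rangle\Big)^{1/2}\le\big(\mathbb E\,a(o)^2\big)^{1/2}\big(\mathbb E\langle o,o'\rangle^{2m}\big)^{1/4}.$$
Hence $\mathbb E\,a(o)^2\le C_md^{-m/2}$. The means of $q$ under the pool and the control differ by $\frac1d\sum_ja(o_j)$. By Markov's inequality applied to its square, this difference exceeds $d^{-m/8}$ in absolute value with probability at most $C_md^{-m/4}$ over $G$.

Now answer every query by its mean under $\mathcal N(0,I)$. The queries and the output are then independent of $G$. If there are fewer than $d^{m/4}/(10C_m)$ queries, all answers are valid with probability at least $0.9$. An affine function chosen independently of $G$ is within $1/2$ of some $\pm\langle o_j,X\rangle$ in $L^2(\mathbb P_0)$ with probability $o(1)$. So for some $G$, the algorithm succeeds with probability at most $0.1+o(1)$. ∎
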